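\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title[Spikes, Fringes, and Errors]{Spikes, Fringes, and Errors: Phase Retrieval for Finitely-Supported Measures from Arbitrary Samples of One Interferogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a complex measure $\mu$ with at most $s$ atoms in $[0,\Lambda]$ and its shearing interferogram
$I_\mu(\omega)=|\hat\mu(\omega)-e^{-2\pi i\lambda\omega}\hat\mu(\omega+h)|^2$,
for a fixed delay $\lambda>2\Lambda$ and a fixed shear $0<h<1/(2\Lambda)$. This function is an exponential sum whose number of terms is in general quadratic in $s$. We prove that two such interferograms nevertheless agree at no more than $C(s+\lambda\Omega)$ points of $[-\Omega,\Omega]$, unless the measures differ by a unimodular factor. The constant depends only on $h\Lambda$ and $\lambda/\Lambda$, and the order of the bound is optimal. We also give a deterministic algorithm that recovers every such measure, to any prescribed accuracy and up to this factor, from $O(s+\lambda\Omega)$ samples at arbitrary points. It tolerates adversarial errors in any fixed fraction of the samples below one half, if the other samples are known to high precision. It needs polynomially many operations in exact arithmetic with polynomial root finding. No separation or genericity of the atoms is assumed.
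\end{abstract}

\maketitle

\section{Introduction}

A detector in the far field records the intensity of a Fourier transform and loses its phase. For an object made of point sources,
$$
 \mu=\sum_{j=1}^s c_j\delta_{t_j},\qquad c_j\in\C,\quad t_j\in[0,\Lambda],
$$
this creates a mismatch. The measure has $3s$ real parameters, but $|\hat\mu|^2$ is an exponential sum with about $s^2$ terms. The methods of Chen, Eldar and Goldsmith \cite{CEG} and of Beinert and Plonka \cite{BP} identify all of these terms, and recover almost every $\mu$, up to trivial ambiguities, from $O(s^2)$ samples.

Bodmann and Abouserie \cite{BA} obtain a linear count for every $\mu$ by letting pairs of Fourier samples interfere. Their argument rests on a theorem of Tijdeman \cite{Tij}: a nonzero sum of $s$ exponentials with frequencies in $[0,\Lambda]$ has $O(s+\Lambda\Omega)$ roots in $[-\Omega,\Omega]$. This theorem concerns linear data, so the phases have to be restored first. As in \cite{ABFM}, the sampling points become the vertices of a Ramanujan graph, the intensities belonging to an edge give a relative phase, and expansion allows the phase to travel around the roots of $\hat\mu$. This proves injectivity. The algorithm in \cite{BA} uses a different measurement, in which each functional combines a number of Fourier samples proportional to $s$. Neither result allows for wrong entries in the data.

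Other results also depend on a prescribed arrangement of the measurements. Phaseless superresolution with masks \cite{JSFEH} uses consecutive low frequencies and separated atoms. Guarantees for phase retrieval with outliers, such as \cite{DR}, concern random measurement vectors in finite dimensions. Outliers are an obstacle even for linear data. Kaltofen and Pernet \cite{KP} show that $2s+2E$ values at positive points determine a real $s$-term polynomial despite $E$ errors, whereas the efficient decoder of Kaltofen and Yang \cite{KY} uses $\lfloor 4E/3+2\rfloor s$ values.

We ask whether a bound like Tijdeman's can hold \emph{for an intensity itself}. No graph would then be needed, and any sufficiently many detector readings would be as good as any others. We show that this is the case for
\begin{equation}\label{eq:I}
 I_\mu(\omega)=\bigl|\hat\mu(\omega)-e^{-2\pi i\lambda\omega}\hat\mu(\omega+h)\bigr|^2,
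 \qquad \lambda>2\Lambda,\quad 0<h\Lambda<\tfrac12 .
\end{equation}
Each value is the squared magnitude of a modulated difference of two Fourier samples, as in \cite{BA}. The function $I_\mu$ is the fringe pattern that spectral shearing interferometry (SPIDER) records in one exposure \cite{IW}. The delay $\lambda$ and the shear $h$ do not depend on $s$, and the window $[-\Omega,\Omega]$ may be shorter than a single fringe.

We prove two theorems under the conditions in \eqref{eq:I}, with constants that depend on $h\Lambda$ and $\lambda/\Lambda$.
\begin{itemize}
\item {\bf A root bound for intensities.} If $\mu$ and $\nu$ have at most $s$ atoms in $[0,\Lambda]$ and are not unimodular multiples of each other, then $I_\mu-I_\nu$ has at most $C(s+\lambda\Omega)$ roots of modulus at most $\Omega$ (Theorem~\ref{thm:roots}). Tijdeman's theorem gives $O(s^2+\lambda\Omega)$ here. Consequently, any set of more than $2E+C(s+\lambda\Omega)$ samples in $[-\Omega,\Omega]$ determines $\mu$ up to a unimodular factor, even if $E$ of them are wrong. Each term in this count is needed, including the factor $2$.

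\item {\bf An error-correcting recovery algorithm.} For a fixed window, $(2+o(1))E+O(s)$ samples at arbitrary points can be decoded to any prescribed accuracy with polynomially many operations (Theorem~\ref{thm:algo}). The same algorithm applies to the measurement of \cite{BA} when the Ramanujan graph is replaced by a perfect matching with edges $\{v,v+\Omega\}$. There it tolerates errors on any fixed fraction of the edges below one half (Corollary~\ref{cor:matching}).
\end{itemize}

The proofs never resolve the $s^2$ frequencies of $I_\mu$. They show that the first $O(s)$ Taylor coefficients of $I_\mu$ control the signal with a loss of only $C^s$. To achieve this, we propagate the phase along a horizontal line in the complex plane that stays away from the roots of $\hat\mu$. Interpolation from a large multiple of $s$ samples gains more than this loss. Applied repeatedly to the residual intensity, it gives a contraction from the initial guess zero.

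Several ingredients are borrowed. Lemma~\ref{lem:division} is the interpolation argument behind Tur\'an's power sum method \cite{Tur}. The separation of side bands is the principle of Fourier fringe analysis \cite{TIK}. Pohl, Yang and Boche \cite{PYB} use complex sampling points to avoid roots during phase propagation. Lemma~\ref{lem:decode} is a perturbed form of syndrome decoding, whose relation to the Prony method goes back to Wolf \cite{Wolf}.

The results have limits. We do not settle whether a linear root bound holds without interference, that is, for $|\hat\mu|^2-|\hat\nu|^2$; compare the question about the roots of $fg+1$ in \cite{KPT}. We have not optimized the constants and do not claim that they improve on those in \cite{BA}. Operations are counted in exact arithmetic, and the uncorrupted samples must be very accurate. The last remark shows that high accuracy cannot be avoided.

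Section~\ref{sec:prelim} sets up the notation and a stable version of the Prony method. The root bound is proved in Section~\ref{sec:inject}, and the algorithms are given in Section~\ref{sec:algo}.

\section{Preliminaries}\label{sec:prelim}

As in \cite{BA}, $S_{[0,\Lambda],s}$ is the set of complex measures with at most $s$ atoms, all in $[0,\Lambda]$, and
$$
 \hat\mu(\omega)=\sum_j c_je^{-2\pi i\omega t_j},\qquad [\mu]=\{\zeta\mu:|\zeta|=1\}.
$$
We put $a=\pi h\Lambda$ and $\kappa=2\pi h\lambda$. The conditions in \eqref{eq:I} allow us to fix $b$ with
$$
 a<b<\min\{\pi/2,\kappa/4\}.
$$
The letter $C$ denotes a constant larger than $1$ that depends only on $a,b,\kappa$ and may grow from one occurrence to the next. In particular, $C^s$ absorbs factors that are polynomial in $s$. For a polynomial $p$, we write $|p|_1$ for the sum of the moduli of its coefficients.

We replace $\mu$ by the entire function
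$$
 f(z)=e^{iaz}\hat\mu(hz)=\sum_{j}c_je^{ix_jz},\qquad x_j=a-2\pi ht_j\in[-a,a].
$$
Let $\mathcal E_s$ be the set of functions obtained in this way from $S_{[0,\Lambda],s}$. For entire functions $g,P,Q$, set $g^*(z)=\overline{g(\bar z)}$ and
\begin{gather*}
 G_g(z)=g(z)g^*(z),\qquad B_g(z)=g(z+1)g^*(z),\\
 J[P,Q](z)=P(z)+P(z+1)-e^{-ia-i\kappa z}Q(z)-e^{ia+i\kappa z}Q^*(z).
\end{gather*}
The map $J$ is real-linear. Expanding the square in \eqref{eq:I} gives
\begin{equation}\label{eq:IJ}
 I_\mu(hz)=J[G_f,B_f](z)
\end{equation}
for real $z$, and this formula extends $I_\mu$ to an entire function.

Let $D_r=\{x\in\C:|x|\le r\}$. We denote by $A_r$ the space of functions $\varphi(z)=\int e^{ixz}\,d\sigma(x)$ with $\sigma$ a complex measure on $D_r$. The norm $\|\varphi\|_r$ is the infimum of the total variations of such measures. Directly from the definition,
\begin{equation}\label{eq:norm}
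\begin{gathered}
 |\varphi(z)|\le e^{r|z|}\|\varphi\|_r,\qquad |\varphi^{(k)}(0)|\le r^k\|\varphi\|_r,\qquad \|\varphi^*\|_r=\|\varphi\|_r,\\
 \|\varphi(\cdot+z)\|_r\le e^{r|z|}\|\varphi\|_r,\qquad \|\varphi\psi\|_{r+r'}\le\|\varphi\|_r\|\psi\|_{r'} .
\end{gathered}
\end{equation}
We abbreviate $\|\cdot\|=\|\cdot\|_b$ and measure the error of an approximation $g\in A_b$ by
$$
 \Delta(f,g)=(\|f\|+\|g\|)\min_{|\zeta|=1}\|f-\zeta g\| .
$$
The functions $G_g$ and $B_g$ do not change when $g$ is multiplied by $\zeta$. Hence \eqref{eq:norm} and the triangle inequality give
\begin{equation}\label{eq:Delta}
 \max\bigl\{\|G_f-G_g\|_{2b},\|B_f-B_g\|_{2b}\bigr\}\le e^b\Delta(f,g),\qquad
 \min_{|\zeta|=1}\|f-\zeta g\|^2\le\Delta(f,g).
\end{equation}

We use the model of computation customary for the Prony method. An \emph{operation} is an exact arithmetic operation, conjugation or comparison, an evaluation of $\exp$, $\log$ or a square root, or the factorization of a polynomial into linear factors. Constants depending only on $a,b,\kappa$ are built into the algorithms. In the auxiliary results, ``one can compute'' means that the number of operations is polynomial in the integer parameters. A function is computed if it can then be evaluated at any point at such a cost.

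In the next two lemmas, $w$ is one of the maps $x\mapsto x$ and $x\mapsto e^{ix}$, and $K_r=w(D_r)$ for $0<r<\pi$. Both maps are injective near $D_r$, so the sets $K_r$ are strictly nested closed Jordan domains with analytic boundaries. The constants in these two lemmas depend only on the radii. We write $\sigma(\varphi)=\int\varphi(u)\,d\sigma(u)$.

\begin{lemma}\label{lem:division}
Let $0<r<r'<\pi$ and $m\ge1$. Let $\varphi$ be holomorphic near $K_{r'}$, with $|\varphi|\le1$ on $K_{r'}$.
\begin{enumerate}
\item[(a)] Let $q$ be monic of degree at most $m$, with all roots in $K_r$. Then $\varphi=p+q\psi$, where $p$ is a polynomial with $\deg p<\deg q$ and $|p|_1\le C^m$, and $\psi$ is holomorphic near $K_{r'}$ with $|\psi|\le C^m$ on $K_{r'}$.
\item[(b)] If $\sigma$ consists of at most $m$ atoms in $K_r$, then $|\sigma(\varphi)|\le C^m\max_{0\le k<m}|\sigma(u^k)|$.
\end{enumerate}
\end{lemma}

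\begin{proof}
The Hermite interpolant of $\varphi$ at the roots of $q$ is
$$
 p(u)=\frac1{2\pi i}\int_{\partial K_{r'}}\frac{\varphi(\xi)}{q(\xi)}\,\frac{q(\xi)-q(u)}{\xi-u}\,d\xi .
$$
On the contour, $|q(\xi)|\ge C^{-m}$, and the last fraction is a polynomial in $u$ with coefficients bounded by $C^m$. This bounds $|p|_1$. The maximum principle then bounds $\psi=(\varphi-p)/q$. For (b), let the roots of $q$ be the atoms of $\sigma$, so that $\sigma(\varphi)=\sigma(p)$.
\end{proof}

The following version of the Prony method approximates a measure as a functional. Its error therefore does not depend on the distances between the atoms.

\begin{lemma}\label{lem:prony}
Let $0<r<r'<\pi$ and $m\ge1$. From $\eta>0$ and $y_0,\dots,y_{2m-1}\in\C$, one can compute a monic polynomial $q_1$ of degree at most $m$, with roots in the interior of $K_{r'}$, that has the following property. For $\varphi$ holomorphic near $K_{r'}$, let $\sum_kp_ku^k$ be its Hermite interpolant at the roots of $q_1$, and put $\tau(\varphi)=\sum_kp_ky_k$. Then
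$$
 |\sigma(\varphi)-\tau(\varphi)|\le C^m\eta\max_{K_{r'}}|\varphi|
$$
for every measure $\sigma$ that consists of at most $m$ atoms in $K_r$ and satisfies $|\sigma(u^k)-y_k|\le\eta$ for $0\le k<2m$.
\end{lemma}

\begin{proof}
Let $q(u)=\sum_{l=0}^m\alpha_lu^l$, with $\alpha_m=1$, solve the linear least squares problem of minimizing
$$
 \sum_{k=0}^{m-1}\Bigl|\sum_{l=0}^m\alpha_ly_{k+l}\Bigr|^2+\eta^2\sum_{l=0}^m|\alpha_l|^2 .
$$
A monic polynomial of degree $m$ that vanishes at the atoms of $\sigma$ and has all its roots in $K_r$ gives a value of at most $C^m\eta^2$. It follows that $|q|_1\le C^m$ and
\begin{equation}\label{eq:ann}
 |\sigma(u^kq)|\le C^m\eta,\qquad 0\le k<m .
\end{equation}
Fix $r<r_1<r_2<r'$. Factor $q=q_1q_2$ into monic polynomials, where $q_1$ contains exactly the roots in $K_{r_2}$. Then $|q_2|\ge C^{-m}$ on $K_{r_1}$.

Let $|\varphi|\le1$ on $K_{r'}$, and write $\varphi=p+q_1\psi$ by Lemma~\ref{lem:division}(a) with the radii $r_2,r'$. We have
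$$
 \sigma(\varphi)-\tau(\varphi)=\sum_kp_k\bigl(\sigma(u^k)-y_k\bigr)+(q\sigma)(\psi/q_2).
$$
The sum is at most $C^m\eta$ in modulus. So is the last term, by \eqref{eq:ann} and Lemma~\ref{lem:division}(b) for the measure $q\sigma$ and the radii $r,r_1$.
\end{proof}

\begin{cor}\label{cor:prony}
Every $f\in\mathcal E_s$ satisfies $\|f\|\le C^s\max_{0\le k<s}|f(k)|$. Moreover, from $\eta>0$ and $y_0,\dots,y_{2s-1}$ one can compute $g\in A_b$ such that $\|f-g\|\le C^s\eta$ for every $f\in\mathcal E_s$ with $|f(k)-y_k|\le\eta$ for $0\le k<2s$.
\end{cor}

\begin{proof}
Take $w(x)=e^{ix}$, the radii $a,b$, and $\sigma=\sum_jc_j\delta_{w(x_j)}$. With the principal branch of the power, $f(z)=\sigma(u^z)$. Put $g(z)=\tau(u^z)$. By Lemma~\ref{lem:prony} and the theorems of Hahn--Banach and Riesz, $\sigma-\tau$ is represented by a measure on $K_b$ of total variation at most $C^s\eta$. Transporting it to $D_b$ by $w^{-1}$ proves the second assertion. The first follows in the same way from Lemma~\ref{lem:division}(b).
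\end{proof}

\section{Main Results}

The functions $G_f$ and $B_f$ link the signal to the interferogram. We first show that their values on a small set determine $f$, and then that these values can be read from a few derivatives of $J[G_f,B_f]$.

\subsection{Injectivity}\label{sec:inject}

Since $B_f(z)/G_f(z)=f(z+1)/f(z)$, the phase propagates along any progression $z,z+1,\dots$ on which $G_f$ is not too small. On the real axis, a cluster of roots can make $|f|$ as small as $s^{-cs}\|f\|$ on an interval of length one, which would cost a factor $\log s$ in the number of samples. We therefore leave the real axis.

\begin{lemma}\label{lem:line}
There is a positive integer $C_1$, depending only on $a$ and $b$, with the following property. For every $f\in\mathcal E_s$ there is $y$ in $Y=\{l/C_1: l=0,1,\dots,C_1s\}$ such that
$$
 |G_f(k+iy)|\ge C^{-s}\|f\|^2,\qquad k=0,1,\dots,2s-1 .
$$
\end{lemma}

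\begin{proof}
We may assume $\|f\|=1$. By Corollary~\ref{cor:prony}, $G_f(k_0)\ge C^{-s}$ for some $0\le k_0<s$. On the disk $|z-k_0|\le12s$ we have $|G_f|\le M=e^{26bs}$. By Jensen's formula, the number $m$ of roots $z_1,\dots,z_m$ of $G_f$ in $|z-k_0|\le6s$ is at most $C_1s$, for a suitable integer $C_1$. Write
$$
 G_f(z)=U(z)\prod_{j=1}^m\frac{z-z_j}{s}.
$$
On $|z-k_0|=12s$, each factor of the product has modulus at least one, so $|U|\le M$ on the whole disk. Also, $|U(k_0)|\ge6^{-m}C^{-s}$. The function $\log(M/|U|)$ is harmonic and nonnegative for $|z-k_0|<6s$. Harnack's inequality gives $|U|\ge C^{-s}$ on $|z-k_0|\le3s$, and this disk contains all the points $k+iy$ in question.

The polynomial $p(y)=\prod_j(y-\operatorname{Im}z_j)$ is monic, so its $m$th difference with step $1/C_1$ equals $m!/C_1^m$. Thus $|p(y)|\ge m!/(2C_1)^m$ for some $y\in Y$. For this $y$ and every real $k$,
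$$
 \prod_{j=1}^m\frac{|k+iy-z_j|}{s}\ge\frac{|p(y)|}{s^m}\ge\frac{m!}{(2C_1s)^m}\ge e^{-2C_1s}.
$$
This proves the claim.
\end{proof}

Let $Z=\{k+iy: k=0,\dots,2s-1,\ y\in Y\}$. This set has $O(s^2)$ points, all of modulus at most $3s$. It is used only within the computation, and no measurements are taken there.

\begin{lemma}\label{lem:propagate}
From $\varepsilon>0$ and functions $\tilde G,\tilde B:Z\to\C$, one can compute $g\in A_b$ such that
$$
 \Delta(f,g)\le C^s\varepsilon
$$
for every $f\in\mathcal E_s$ with $|G_f-\tilde G|\le\varepsilon$ and $|B_f-\tilde B|\le\varepsilon$ on $Z$.
\end{lemma}

\begin{proof}
Choose $y\in Y$ to maximize $\gamma=\min_{0\le k<2s}|\tilde G(k+iy)|$, and put $z_k=k+iy$. By Lemma~\ref{lem:line} and \eqref{eq:norm},
\begin{equation}\label{eq:gamma}
 C^{-s}\|f\|^2-\varepsilon\le\gamma\le C^s\|f\|^2+\varepsilon .
\end{equation}
Let $A\ge2$ be a constant to be specified. If $\gamma\le A^s\varepsilon$, we return $g=0$. Then $\Delta(f,0)=\|f\|^2\le(CA)^s\varepsilon$, as required.

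Suppose that $\theta=\varepsilon/\gamma<A^{-s}$. The constants in the rest of the proof do not depend on $A$. We choose $A$ so large that each of the finitely many bounds $C^s\theta$ below is less than $1/(100s)$.

By \eqref{eq:gamma}, $\gamma$ and $\|f\|^2$ agree up to a factor $C^{s}$, and $|G_f(z_k)|\ge\gamma/2$. Both factors of $G_f(z_k)=f(z_k)f^*(z_k)$ are at most $C^s\|f\|$ in modulus. Therefore
$$
 C^{-s}\|f\|\le|f(z_k)|,\ |f^*(z_k)|\le C^s\|f\|,\qquad 0\le k<2s,
$$
and $|B_f(z_k)|\ge C^{-s}\gamma$ for $k\le2s-2$. For these $k$, the numbers $\tilde G(z_k)$ and $\tilde B(z_k)$ thus have relative errors of at most $C^s\theta$. Multiplying the quotients gives
$$
 \Bigl|\prod_{j=0}^{k-1}\frac{\tilde B(z_j)}{\tilde G(z_j)}-\frac{f(z_0+k)}{f(z_0)}\Bigr|\le C^s\theta,\qquad 0\le k<2s .
$$
The function $f(z_0+\cdot)/f(z_0)$ belongs to $\mathcal E_s$, and $\theta$ is known. We apply Corollary~\ref{cor:prony} to the products and translate the result back by $z_0$. By \eqref{eq:norm}, this produces $g_0\in A_b$ with
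$$
 \|f-f(z_0)g_0\|\le C^s\theta\|f\| .
$$

It remains to find $|f(z_0)|$. Both $\tilde G(z_0)$ and $|f(z_0)|^2G_{g_0}(z_0)$ approximate $G_f(z_0)$ with relative error at most $C^s\theta$. Hence
$$
 \rho=\bigl|\tilde G(z_0)/G_{g_0}(z_0)\bigr|^{1/2}
$$
approximates $|f(z_0)|$ with relative error at most $C^s\theta$. We return $g=\rho g_0$. With $\zeta=f(z_0)/|f(z_0)|$, we get $\|f-\zeta g\|\le C^s\theta\|f\|$. Thus $\Delta(f,g)\le C^s\theta\|f\|^2\le C^s\varepsilon$.
\end{proof}

Next, we separate the three frequency bands of the interferogram. The usual Fourier filter needs a long window, so we use polynomial filters.

\begin{lemma}\label{lem:demod}
For each integer $\ell\ge s$ and each $z\in Z$, one can compute polynomials $p_z,q_z$ of degree at most $C\ell$, with $|p_z|_1,|q_z|_1\le C^\ell$, that have the following property. If $\|P\|_{2b},\|Q\|_{2b}\le\varepsilon$ and $F=J[P,Q]$, then $\|F\|_{\kappa+2b}\le C\varepsilon$ and
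$$
 \bigl|P(z)-(p_z(-i\partial)F)(0)\bigr|+\bigl|Q(z)-(q_z(-i\partial)F)(0)\bigr|\le C^s2^{-\ell}\varepsilon ,
$$
where $\partial$ denotes differentiation.
\end{lemma}

\begin{proof}
Since $4b<\kappa$, the disks $D_{2b}-\kappa$, $D_{2b}$ and $D_{2b}+\kappa$ are disjoint. Call their union $X$. Represent $P$ and $Q$ by measures $\sigma_P,\sigma_Q$ on $D_{2b}$ of total variation at most $2\varepsilon$. Then $F$ is represented by a measure $\sigma$ on $X$ of total variation at most $C\varepsilon$. On the middle disk, $\sigma=(1+e^{ix})\sigma_P$, and on the left disk, $\sigma$ is the translate of $-e^{-ia}\sigma_Q$. This proves the norm bound. It also gives $(p(-i\partial)F)(0)=\int p\,d\sigma$ for every polynomial $p$, and
$$
 P(z)=\int_{D_{2b}}\frac{e^{ixz}}{1+e^{ix}}\,d\sigma(x),\qquad
 Q(z)=\int_{D_{2b}-\kappa}\bigl(-e^{ia+i(x+\kappa)z}\bigr)\,d\sigma(x).
$$

Let $\varphi$ be one of the two integrands and $D$ its disk. We need a polynomial that is close to $\varphi$ on $D$ and close to zero on $X\setminus D$. Since $2b<\pi$ and $|z|\le3s$, the function $\varphi$ is holomorphic and bounded by $C^s$ on a fixed larger concentric disk. A Taylor polynomial $T$ of degree at most $C\ell$ therefore satisfies $|T-\varphi|\le C^s2^{-\ell}$ on $D$ and $|T|\le C^\ell$ on $X$.

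By Runge's theorem, there is a polynomial $\chi$, independent of $s$ and $\ell$, with $|1-\chi|\le1/10$ on $D$ and $|\chi|\le1/10$ on $X\setminus D$. Put
$$
 \chi_m=\sum_{j=m+1}^{2m+1}\binom{2m+1}{j}\chi^j(1-\chi)^{2m+1-j}.
$$
On $X\setminus D$, we have $|\chi_m|\le4^m(11/100)^m\le2^{-m}$. By symmetry, $|1-\chi_m|\le2^{-m}$ on $D$. If $m$ is a sufficiently large constant multiple of $\ell$, then $T\chi_m$ is within $C^s2^{-\ell}$ of $\varphi$ on $D$ and of zero on $X\setminus D$. Its degree is at most $C\ell$, and Cauchy's estimates on $D_{2b}$ give $|T\chi_m|_1\le C^\ell$. The two choices of $\varphi$ give $p_z$ and $q_z$.
\end{proof}

We can now count the roots.

\begin{thm}\label{thm:roots}
Let $\lambda>2\Lambda$ and $0<h\Lambda<1/2$. There is a constant $C$, depending only on $h\Lambda$ and $\lambda/\Lambda$, such that the following holds for all $s\ge1$ and $\Omega>0$. If $\mu,\nu\in S_{[0,\Lambda],s}$ and $[\mu]\ne[\nu]$, then $I_\mu-I_\nu$ has at most $C(s+\lambda\Omega)$ roots in the complex disk $|\omega|\le\Omega$, counted with multiplicity.
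\end{thm}

\begin{proof}
Let $f_1,f_2\in\mathcal E_s$ correspond to $\mu,\nu$. Put $P=G_{f_1}-G_{f_2}$, $Q=B_{f_1}-B_{f_2}$, $F=J[P,Q]$, and
$$
 \varepsilon=\max\{\|P\|_{2b},\|Q\|_{2b}\},\qquad t=\max_{z\in Z}\max\{|P(z)|,|Q(z)|\}.
$$
Apply Lemma~\ref{lem:propagate} to the values of $G_{f_1}$ and $B_{f_1}$, with any tolerance $t'>t$. Its hypothesis holds for both $f_1$ and $f_2$, so the same output $g$ satisfies $\Delta(f_j,g)\le C^st'$ for $j=1,2$. Using \eqref{eq:Delta} and letting $t'$ decrease to $t$, we obtain
$$
 \varepsilon\le C^st,\qquad \min_{|\zeta|=1}\|f_1-\zeta f_2\|^2\le C^st .
$$
The second inequality shows that $t>0$, and hence $\varepsilon>0$. The first, together with Lemma~\ref{lem:demod}, gives
$$
 \varepsilon\le C^s2^{-\ell}\varepsilon+C^\ell\max_{k\le C\ell}|F^{(k)}(0)| .
$$
We take $\ell$ to be a constant multiple of $s$ for which $C^s2^{-\ell}\le1/2$. Then $|F^{(k)}(0)|\ge C^{-s}\varepsilon$ for some $k\le Cs$. For such $k$ we have $k!/s^k\le C^s$, so Cauchy's estimate provides a point $z_0$ with $|z_0|=s$ and $|F(z_0)|\ge C^{-s}\varepsilon$.

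On the other hand, $|F(z)|\le C\varepsilon e^{(\kappa+2b)|z|}$ for all $z$. Let $R=\Omega/h=2\pi\lambda\Omega/\kappa$. Jensen's formula on the disk with center $z_0$ and radius $2(R+s)$ shows that $F$ has at most $C(s+R)$ roots within distance $R+s$ of $z_0$. These include all roots with $|z|\le R$. The theorem follows from \eqref{eq:IJ}.
\end{proof}

\begin{cor}\label{cor:unique}
Under the assumptions of Theorem~\ref{thm:roots}, let $E\ge0$ be an integer and let $V\subset[-\Omega,\Omega]$ have more than $2E+C(s+\lambda\Omega)$ points. Then the samples $(I_\mu(v))_{v\in V}$ determine $[\mu]$ for every $\mu\in S_{[0,\Lambda],s}$, even if up to $E$ unknown entries are replaced by arbitrary numbers.
\end{cor}

\begin{proof}
If two measures are consistent with the same data, then their interferograms agree at $|V|-2E$ or more points.
\end{proof}

None of the three terms in this count can be dropped.

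\begin{prop}\label{prop:lower}
The conclusion of Corollary~\ref{cor:unique} fails for every $V$ with $|V|<2E+s$. It also fails, even for $E=0$, for a set $V\subset[-\Omega,\Omega]$ with $2\lfloor\lambda\Omega\rfloor+1$ points.
\end{prop}

\begin{proof}
For a fixed support of size $s$, the condition $I_\mu(v)=0$ is one homogeneous linear equation in the coefficients. If $|V|<2E+s$, there is therefore $\mu\ne0$ whose interferogram is nonzero at no more than $2E$ points of $V$. Setting at most $E$ of these values to zero gives data consistent with both $\mu$ and the zero measure. For the second assertion, $I_{\delta_0}$ vanishes on $\lambda^{-1}\mathbb Z$.
\end{proof}

\subsection{Recovery algorithms}\label{sec:algo}

Lemmas~\ref{lem:propagate} and~\ref{lem:demod} are constructive. What remains is to estimate derivatives at the origin from irregular samples with errors. After a suitable weighting, the errors form a finitely supported measure on the sampling window, so Lemma~\ref{lem:prony} applies a second time. The wrong samples do not have to be identified.

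\begin{lemma}\label{lem:decode}
Let $r,R>0$, and let $V\subset[-R,R]$ consist of $n\ge3$ points with smallest distance $\delta R$. Let $E\ge0$ be an integer with $N=n-2E\ge4rR$. From $\varepsilon>0$ and $y\in\C^V$, one can compute numbers $d_k$, $0\le k\le N/2$, with the following property. If $\|F\|_r\le\varepsilon$ and
$$
 |y_v-F(v)|\le\varepsilon\,\delta^n(rR)^N/N!
$$
for all but at most $E$ points $v\in V$, then, with an absolute constant $C$,
$$
 |d_k-F^{(k)}(0)|\le C^nr^k(erR/N)^{N/2}\varepsilon,\qquad 0\le k\le N/2 .
$$
\end{lemma}

\begin{proof}
Put $\beta=rR$, $\eta=\varepsilon\beta^N/N!$, $u_v=v/R$ and $W(u)=\prod_{v}(u-u_v)$. Write
$$
 F(Ru)=\sum_{k\ge0}\alpha_ku^k=T(u)+H(u),
$$
where $T$ contains the terms of degree less than $N$. Since $|\alpha_k|\le\varepsilon\beta^k/k!$ and $N\ge4\beta$, we have $|H|\le2^{N+1}\eta$ on $D_2$. The data decompose as
$$
 y_v=T(u_v)+H(u_v)+\xi_v+\xi'_v,
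$$
where $|\xi_v|\le\delta^n\eta$ and $\xi'$ has at most $E$ nonzero entries.

For $x\in\C^V$, define the syndromes
$$
 S_j(x)=\sum_{v\in V}\frac{x_vu_v^j}{W'(u_v)},\qquad 0\le j<n .
$$
If $x$ lists the values of an entire function $\varphi$ at the points $u_v$, then
$$
 S_j(\varphi)=\frac1{2\pi i}\int_{|u|=2}\frac{u^j\varphi(u)}{W(u)}\,du .
$$
For $j<2E$, the function $u^jT/W$ is $O(|u|^{-2})$ at infinity, so $S_j(T)=0$. Since $|W|\ge1$ on the contour, $|S_j(H)|\le C^n\eta$. Since $\delta\le1$ and $|W'(u_v)|\ge\delta^{n-1}$, also $|S_j(\xi)|\le n\eta$. Finally, $S_j(\xi')$ is the $j$th moment of a measure with at most $E$ atoms in $[-1,1]$.

The known numbers $S_0(y),\dots,S_{2E-1}(y)$ are thus within $C^n\eta$ of the first $2E$ of these moments. Lemma~\ref{lem:prony}, with $w(x)=x$ and the radii $1,2$, gives a functional $\tau$ with
$$
 |\tau(u^j)-S_j(\xi')|\le C^n\eta,\qquad 0\le j<n .
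$$
For $E=0$ we take $\tau=0$. It follows that $S_j(y)-\tau(u^j)$ is within $C^n\eta$ of $S_j(T)$ for all $j<n$.

By the partial fraction expansion of $T/W$, the polynomial $T$ is the polynomial part of $W(u)\sum_{j<n}S_j(T)u^{-j-1}$. As $|W|_1\le2^n$, we obtain each $\alpha_k$ with $k<N$ to within $C^n\eta$. Multiplication by $k!/R^k$ gives $F^{(k)}(0)$ with an error of at most
$$
 C^nr^k\varepsilon\,\beta^{N-k}\,\frac{k!}{N!}\le C^nr^k\varepsilon\,(e\beta/N)^{N-k}.
$$
Here we used that the geometric mean of $k+1,\dots,N$ is at least $(N!)^{1/N}\ge N/e$. The claim follows because $e\beta/N\le1$ and $N-k\ge N/2$.
\end{proof}

The error in this lemma is proportional to the norm bound for $F$. We exploit this by applying it to the difference between the measured intensity and that of the current approximation.

\begin{thm}\label{thm:algo}
Let $\lambda>2\Lambda$ and $0<h\Lambda<1/2$. There are a constant $C_0$, depending only on $h\Lambda$ and $\lambda/\Lambda$, and a deterministic algorithm with the following property. Let $V\subset[-\Omega,\Omega]$ be any set of $n$ points, with smallest distance $d$. Let $s\ge1$ and $E\ge0$ be integers such that $N=n-2E$ satisfies
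\begin{equation}\label{eq:cond}
 N\ge C_0s\qquad\text{and}\qquad N\ln\frac{N}{\lambda\Omega}\ge C_0n .
\end{equation}
Let $0<\varepsilon<1/2$, let $\mu\in S_{[0,\Lambda],s}$ with $\sum_j|c_j|\le1$, and let $y\in\mathbb R^V$ satisfy
\begin{equation}\label{eq:noise}
 |y_v-I_\mu(v)|\le\varepsilon^2\Bigl(\frac{\lambda d}{2n}\Bigr)^n
\end{equation}
for all but at most $E$ points $v\in V$. Given $y$, $V$, $\Omega$, $s$, $E$ and $\varepsilon$, the algorithm performs $n^{O(1)}\log(1/\varepsilon)$ operations and returns $m_0,\dots,m_{2s-1}$ with
$$
 \min_{|\zeta|=1}\ \max_{0\le k<2s}|\hat\mu(kh)-\zeta m_k|\le\varepsilon .
$$
\end{thm}

\begin{proof}
Let $f\in\mathcal E_s$ correspond to $\mu$. We construct $g_0,g_1,\dots\in A_b$ with $\Delta(f,g_j)\le2^{-j}$, and stop as soon as $2^{-j}\le\varepsilon^22^{-n}$. Since $\|f\|\le1$, we may start with $g_0=0$. Let $\ell=Ks$, with an integer constant $K$ chosen below.

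Suppose that $g=g_j$ has been found and that $\eta=2^{-j}>\varepsilon^22^{-n}$. Put
$$
 P=G_f-G_g,\qquad Q=B_f-B_g,\qquad F=J[P,Q],\qquad r=\kappa+2b,\qquad R=\Omega/h .
$$
By \eqref{eq:Delta} and Lemma~\ref{lem:demod}, the norms $\|P\|_{2b}$, $\|Q\|_{2b}$ and $\|F\|_r$ are at most $C\eta$. Also, $\lambda\Omega\le rR\le3\pi\lambda\Omega$. One round has three steps.

\emph{Step 1: decoding the residual.} By \eqref{eq:IJ} and \eqref{eq:noise}, the known number $y_v-J[G_g,B_g](v/h)$ differs from $F(v/h)$ by at most $\eta(\lambda d/n)^n$, with at most $E$ exceptions. Condition \eqref{eq:cond} implies $N\ge e^{C_0}\lambda\Omega$, so $N\ge4rR$ if $C_0$ is large. With $\delta=d/\Omega$, it also gives
$$
 (\lambda d/n)^n=\delta^n(\lambda\Omega/n)^n\le\delta^n(\lambda\Omega/n)^N\le\delta^n(rR)^N/N! .
$$
Lemma~\ref{lem:decode} therefore applies to the points $v/h$. It yields $F^{(k)}(0)$, for $k\le N/2$, to within $C^n(\lambda\Omega/N)^{N/2}\eta$.

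\emph{Step 2: separating the bands.} If $C_0$ is large in terms of $K$, then $\ell\le n$ and the polynomials of Lemma~\ref{lem:demod} have degree at most $N/2$. Inserting the estimated derivatives gives approximations of $P$ and $Q$ on $Z$. We add $G_g$ and $B_g$, and obtain $G_f$ and $B_f$ on $Z$ with an error of at most
\begin{equation}\label{eq:contract}
 \bigl(C^s2^{-\ell}+C^n(\lambda\Omega/N)^{N/2}\bigr)\eta .
\end{equation}

\emph{Step 3: propagating the phase.} Lemma~\ref{lem:propagate}, with the tolerance \eqref{eq:contract}, returns $g_{j+1}$. The error $\Delta(f,g_{j+1})$ is again bounded by an expression of the form \eqref{eq:contract}, with a larger $C$ that depends on neither $K$ nor $C_0$.

We first choose $K$ so that $C^s2^{-Ks}\le1/4$ for all $s\ge1$. By \eqref{eq:cond}, the second term in the parentheses is at most $C^ne^{-C_0n/2}$. We then choose $C_0\ge10$ so large that this is at most $1/4$ and the requirements of Steps 1 and 2 hold. Thus $\Delta(f,g_{j+1})\le\eta/2$.

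There are $O(n+\log(1/\varepsilon))$ rounds. Each costs $n^{O(1)}$ operations, since the description of $g_{j+1}$ has size $O(s)$ and does not refer to $g_j$. For the final function $g$, we return $m_k=e^{-iak}g(k)$. By \eqref{eq:norm} and \eqref{eq:Delta}, there is a unimodular $\zeta$ with
$$
 |\hat\mu(kh)-\zeta m_k|=|f(k)-\zeta g(k)|\le e^{\pi s}2^{-n/2}\varepsilon\le\varepsilon,\qquad 0\le k<2s,
$$
because $n\ge10s$.
\end{proof}

\noindent\textit{Remark.} Any known bound on $\sum_j|c_j|$ can be scaled to one. For $E=0$, condition \eqref{eq:cond} holds as soon as $n\ge C(s+\lambda\Omega)$. If $E\le(1/2-\alpha)n$ with $\alpha>0$, then $N\ge2\alpha n$, and \eqref{eq:cond} holds for $n\ge C_\alpha(s+\lambda\Omega)$. For fixed $\lambda\Omega$, it holds with
$$
 n=2E+O\bigl(s+E/\ln(E+2)\bigr).
$$
By Proposition~\ref{prop:lower}, no algorithm can work with fewer than $2E+s$ samples.

\medskip

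The output of Theorem~\ref{thm:algo} is the input of the classical Prony method. Small gaps and small coefficients affect only the accuracy that is needed. They do not affect the number of samples.

\begin{cor}\label{cor:param}
In Theorem~\ref{thm:algo}, suppose that $\mu$ has exactly $s$ atoms, with $|c_j|\ge2^{-L}$ and $|t_j-t_k|\ge2^{-L}\Lambda$ for $j\ne k$, where $L\ge1$. If \eqref{eq:noise} holds, with at most $E$ exceptions, for $\varepsilon=2^{-Cs^2L}$ with a suitable $C$, then $n^{O(1)}L$ operations give all $t_j/\Lambda$, and all $c_j$ up to a common unimodular factor, to within $2^{-L}$.
\end{cor}

\begin{proof}
After multiplying $\mu$ by a unimodular number, we may assume $\zeta=1$. The nodes $u_j=e^{-2\pi iht_j}$ lie on an arc shorter than a half circle and have distances at least $2^{-L}/C$. The Hankel matrix $(\hat\mu((k+l)h))_{k,l=0}^{s-1}$ has entries of modulus at most one, and its determinant has modulus
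$$
 \prod_j|c_j|\prod_{j<k}|u_j-u_k|^2\ge2^{-O(s^2L)} .
$$
By Cramer's rule, its inverse has norm at most $2^{O(s^2L)}$. The Prony equations formed from the $m_k$ therefore give the coefficients of $\prod_j(u-u_j)$ to within $2^{O(s^2L)}\varepsilon$. On a circle around $u_j$ whose radius $\rho$ is less than half the smallest distance between nodes, this polynomial has modulus at least $2^{-O(sL)}\rho$. By Rouch\'e's theorem, the computed roots also have errors of at most $2^{O(s^2L)}\varepsilon$. Their arguments give the $t_j$. The Vandermonde system, whose inverse is bounded in the same way, gives the $c_j$ with an error of the same form.
\end{proof}

We return to the measurement of \cite{BA}. For a graph $\Gamma$ with real vertices, it consists of $|\hat\mu(v)|^2$ for each vertex, and of $|\hat\mu(v)-\hat\mu(v')|^2$ and $|\hat\mu(v)-i\hat\mu(v')|^2$ for each edge $\{v,v'\}$. It turns out that $\Gamma$ need not contain even two adjacent edges.

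\begin{cor}\label{cor:matching}
Let $\Lambda\Omega<1/2$. There is a constant $C_0$, depending only on $\Lambda\Omega$, with the following property. Let $V\subset[-\Omega,0)$ be any set of $n$ points, and let $\Gamma$ be the perfect matching with the edges $\{v,v+\Omega\}$, $v\in V$. Suppose that $N=n-2E$ satisfies $N\ge C_0s$ and $N\ln N\ge C_0n$. Let $\mu\in S_{[0,\Lambda],s}$ with $\sum_j|c_j|\le1$, and suppose that the four intensities belonging to an edge and its endpoints are exact for all but at most $E$ edges. Then, for $0<\varepsilon<1/2$, the output of Theorem~\ref{thm:algo} with $h=\Omega$ can be computed from these $4n$ intensities in $n^{O(1)}\log(1/\varepsilon)$ operations.
\end{cor}

\begin{proof}
Take $h=\Omega$ and any $b$ with $a<b<\pi/2$. No delay is needed, since Lemma~\ref{lem:propagate} does not involve $\kappa$. On an uncorrupted edge, we know $G_f(v/h)=|\hat\mu(v)|^2$, and polarization gives $B_f(v/h)=e^{ia}\hat\mu(v+h)\overline{\hat\mu(v)}$.

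We run the iteration from the proof of Theorem~\ref{thm:algo} with two changes. In Step 1, we apply Lemma~\ref{lem:decode} separately to $P$ and $Q$, with $r=2b$ and $R=1$. This gives their derivatives of order at most $N/2$ to within $C^nN^{-N/2}\eta$. In Step 2, we evaluate the resulting Taylor polynomials of degree $\ell$ on $Z$. Since $|z|\le3s$ there, this multiplies the error by at most $e^{3s}$. The truncation error is at most
$$
 C\eta\sum_{k>\ell}\frac{(6bs)^k}{k!}\le C\eta\,2^{-\ell}e^{12bs}.
$$
We obtain \eqref{eq:contract} with $\lambda\Omega$ replaced by $1$, and the rest of the proof is unchanged.
\end{proof}

\noindent\textit{Remark.} For $n=O(s)$ equidistant samples in a fixed window, \eqref{eq:noise} asks for $O(s\log s+\log(1/\varepsilon))$ correct bits in each uncorrupted sample. The term $s\log s$ is necessary. For $s\ge2$, the measure
$$
 \mu=2^{1-s}\sum_{j=0}^{s-1}(-1)^j\binom{s-1}{j}\delta_{j\Lambda/(s-1)}
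$$
has total variation one and satisfies $|\hat\mu(\omega)|=|\sin(\pi\Lambda\omega/(s-1))|^{s-1}$. Thus $|\hat\mu((s-1)h)|\ge C^{-s}$, while on $[-\Omega,\Omega]$ its interferogram is within $4(\pi\Lambda(\Omega+h)/(s-1))^{2s-2}$ of that of the zero measure.

\end{document}
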